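\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\Kd}{K_{\mathrm{diff}}}
\newcommand{\Kc}{K_{\mathrm{CL}}}

\begin{document}
\title[The worst-case cost of safety]{The worst-case cost of a bankruptcy probability constraint for a company with debt liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much dividend value can be lost when, as proposed by Liang and Sun, a company with debt liability raises its dividend barrier until the probability of bankruptcy by time $T$ is at most $\varepsilon$. Let $c$ be the discount rate and let $K$ be the supremum, over initial reserves, of the ratio of the unconstrained to the constrained optimal return. In the diffusion model of Liang and Sun, under their standing assumption on the debt rate, the supremum of $K$ is $\cosh(z_\varepsilon\sqrt{2cT})$, where $z_\varepsilon$ is an explicit Brownian quantile. The answer is very different for the controlled Cram\'er--Lundberg models from which the diffusion is derived. Put $s=cT/|\log(1-\varepsilon)|$. Over all such models in which every business plan covers its expected claims and the debt payments, the supremum of $K$ is at most $e^{2+s}$, and for $s\ge9$ it lies between $e^{1+s}-1/(1+s)$ and $e^{1+s}$. For bounded claims we also find how big a company must be for the diffusion answer to apply. As $\varepsilon\to0$ with $cT$ fixed, the two worst-case costs have asymptotically equal logarithms if and only if the effective number of claims grows faster than $\log(1/\varepsilon)$.

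\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60G51, 60E15.

\medskip\noindent
{\bf Keywords:} Optimal dividends; Debt liability; Bankruptcy probability constraint; Cost of safety; Cram\'er--Lundberg model; Diffusion approximation.
\end{abstract}
\maketitle

\section{Introduction}

In this paper we ask what a solvency requirement can cost the shareholders of a company that services a debt and chooses among business plans. The company may pay dividends only above a level $b$. This level must be so high that, from the reserve $b$, bankruptcy by time $T$ has probability at most $\varepsilon$. We look for the share of the unconstrained value that is certain to survive, whatever the company.

The constraint is due to Paulsen \cite{Pa}(2003). He, Hou and Liang \cite{HHL}(2008) added proportional reinsurance, and Liang and Sun \cite{LS}(2010) imposed the constraint on the debt model of Choulli, Taksar and Zhou \cite{CTZ}(2003). Liang and Sun found the constrained optimal return $g(x,b^*)$ and compared it with the unconstrained return $g(x,b_0)$ through
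\begin{equation}\label{eq:LS}
g(x,b^*)/g(x,b_0)\le1,
\end{equation}
see \cite[(3.5)]{LS}. They read the difference as the cost of safety, but did not bound it. Their diffusion is meant to describe a \emph{big} company, and they obtain it as a limit of Cram\'er--Lundberg models.

Later work finds optimal policies in richer models. Bai, Hunting and Paulsen \cite{BHP}(2012) include transaction costs, Lindensj\"o and Lindskog \cite{LL}(2019) capital injection, Avanzi, Chen, Henriksen and Wong \cite{ACHW}(2023) random liabilities, and Avanzi, Wong and Zhu \cite{AWZ}(2026) gradual liquidation. For other forms of ruin constraint see Dickson and Drekic \cite{DD}(2006), Grandits \cite{Gr}(2015) and Hern\'andez, Junca and Moreno-Franco \cite{HJM}(2016). In this literature the loss of value is computed for given parameters or described qualitatively. For instance, \cite[Corollary 4.6]{LL} shows that the value decreases to zero as the payout level grows. Diffusion approximations of the unconstrained problem are justified by B\"auerle \cite{Ba}(2004) and Cohen and Young \cite{CY}(2021). We know of no earlier bound on the cost of Paulsen's constraint that is uniform over models.

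We prove three results. The first is the best parameter-free lower bound for the ratio in \eqref{eq:LS}, under the standing assumption of \cite{LS}. It follows quite quickly from the formulas of that paper, and its logarithm is of order $-\sqrt{\log(1/\varepsilon)}$. The second and main result treats controlled Cram\'er--Lundberg models with an arbitrary claim distribution and a compact set of plans, none of which loses money on average. No explicit solution is available there. We show that a uniform bound still exists and that its logarithm is of order $-1/\varepsilon$. When $\varepsilon\le1-e^{-cT/9}$, where $c$ is the discount rate, we determine the best bound with a relative error below $10^{-5}$. For larger $\varepsilon$ we determine it only up to an absolute factor. The third result concerns bounded claims, and says how big the company has to be for the diffusion order to return.

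Section 2 sets up the models, and Section 3 states the results and interprets them. Section 4 bounds the bankruptcy probability. Section 5 gives numerical values. Section 6 lists the properties of the return functions that are needed in Section 7, where the main theorems are proved. The proofs of the lemmas are in the appendix.

\section{Mathematical Model}

Fix $c>0$, $T>0$ and $\varepsilon\in(0,1)$. Claims $X_1,X_2,\dots$ are i.i.d.\ and nonnegative. They arrive at the jump times $T_i$ of an independent Poisson process $N_t$ of rate $\lambda$. The business plans form a compact metric space $A$. Under plan $a$ the company bears the amount $\chi(a,X_i)\ge0$ of the $i$-th claim, where $\chi$ is Borel and continuous in $a$. Its income per unit time, after reinsurance premiums and the debt rate $\delta$ have been paid, is a continuous function $p(a)>0$. We write $\bar p=\max_Ap$ and $\nu_a(dz)=\lambda\PP[\chi(a,X_1)\in dz]$, and we assume
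\begin{equation}\label{eq:net}
p(a)\ge\int z\,\nu_a(dz)\qquad\text{for all }a\in A.
\end{equation}
We call these data a \emph{Cram\'er--Lundberg company}. The model behind \cite{LS} is
\begin{equation}\label{eq:prop}
A=[\alpha,\beta],\qquad\chi(a,X)=aX,\qquad p(a)=a(1+\eta)\lambda\EE X_1-\delta.
\end{equation}
With $\mu=\eta\lambda\EE X_1$, condition \eqref{eq:net} then reads $\alpha\mu\ge\delta$. It follows from the standing assumption of \cite{LS},
\begin{equation}\label{eq:standing}
\mu>0,\qquad 0<2\delta/\mu<\alpha<\beta.
\end{equation}

A policy $\pi$ consists of a predictable $A$-valued process $a(t)$ and an adapted, nondecreasing, right-continuous dividend process $L_t$ with $L_{0-}=0$. The reserve is
\[
R_t=x+\int_0^tp(a(r))\,dr-\sum_{i\le N_t}\chi(a(T_i),X_i)-L_t.
\]
All processes are stopped at the time of bankruptcy $\tau=\tau^\pi_x=\inf\{t:R_t<0\}$. For $b\ge0$ let $\Pi_b$ be the set of policies with $\int I_{\{R_t<b\}}dL_t=0$, and put
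\[
J(x,\pi)=\EE\int_{[0,\tau)}e^{-ct}dL_t,\qquad V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi).
\]
Thus $V(x,0)$ is the unconstrained optimal return. Following \cite{LS}, we define the risk constrained set and the constrained optimal return by
\begin{gather*}
\BB=\{b\ge0:\ \PP[\tau_b^\pi\le T]\le\varepsilon\text{ for some }\pi\in\Pi_b\text{ with }J(b,\pi)=V(b,b)\},\\
V(x)=\sup_{b\in\BB}V(x,b).
\end{gather*}
The \emph{cost of safety} of the company is
\begin{equation}\label{eq:K}
K=\sup_{x>0}\frac{V(x,0)}{V(x)}.
\end{equation}
We also use the larger set $\BB'$ of all $b\ge0$ such that $\PP[\tau_b^\pi\le T]\le\varepsilon$ for at least one $\pi\in\Pi_0$, optimal or not.

Let $\Kc$ be the supremum of $K$ over all Cram\'er--Lundberg companies. We say that a company has \emph{size at least $n$} if, for some $M>0$, every $\nu_a$ is carried by $[0,M]$ and
\begin{equation}\label{eq:size}
T\max_{a\in A}\int z^2\nu_a(dz)\ge nM^2.
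\end{equation}
For claims of one fixed amount in \eqref{eq:prop}, the largest such $n$ is $\lambda T$, so $n$ is an effective number of claims within the horizon. Let $K_n$ be the supremum of $K$ over companies of size at least $n$.

In the diffusion model of \cite{LS} the reserve satisfies
\[
dR_t=(a(t)\mu-\delta)\,dt+a(t)\sigma\,dW_t-dL_t,\qquad a(t)\in[\alpha,\beta],
\]
with a Brownian motion $W$, and bankruptcy occurs when it reaches $0$. Let $b_0$ be the unconstrained optimal barrier. For $b\ge b_0$ let $\pi_b^*$ be the optimal policy with barrier $b$ and $g(x,b)$ its return. Then $V(x,0)=g(x,b_0)$, and by \cite[Theorem 3.1]{LS},
\[
V(x)=g(x,b^*),\qquad b^*=\inf\{b\ge b_0:\PP[\tau_b^{\pi_b^*}\le T]\le\varepsilon\}.
\]
Let $\Kd$ be the supremum of \eqref{eq:K} over all $\sigma>0$ and all parameters satisfying \eqref{eq:standing}.

We end this section with some notation for the jump model. Let $f$ be a Borel function on $\mathbb R$, bounded on $(-\infty,0]$, such that $f(x)=f(0)+\int_0^xf'(y)dy$ for $x\ge0$ with a specified locally bounded Borel function $f'$. For $x,z\ge0$ put
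\begin{align*}
\LL_af(x)&=p(a)f'(x)+\int[f(x-z)-f(x)]\,\nu_a(dz),\\
\RR_f(x,z)&=f(x-z)-f(x)+zf'(x).
\end{align*}
By \eqref{eq:net},
\begin{equation}\label{eq:rem}
\LL_af(x)\ge\int\RR_f(x,z)\,\nu_a(dz)\qquad\text{if }f'(x)\ge0,
\end{equation}
and the reverse inequality holds if $f'(x)\le0$. For $\pi\in\Pi_0$ and $\kappa\in\mathbb R$, the process
\begin{equation}\label{eq:ito}
e^{-\kappa t}f(R_t)+\Lambda_t-\int_0^te^{-\kappa r}(\LL_{a(r)}f-\kappa f)(R_r)\,dr,
\end{equation}
stopped at $\tau$, is a martingale starting from $f(x)$. Here, with $\tilde L$ the continuous part of $L$,
\[
\Lambda_t=\int_0^te^{-\kappa r}f'(R_r)\,d\tilde L_r+\sum_{0\le r\le t}e^{-\kappa r}\int_{R_r}^{R_r+\Delta L_r}f'(y)\,dy.
\]
Indeed, the change of variables formula for paths of finite variation holds for continuous $f'$, and it extends to locally bounded Borel $f'$ by the monotone class theorem. One then compensates the claims. Integrability follows from $R_t+L_t\le x+\bar pt$.

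\section{Main Result}

Let $\Phi$ be the standard normal distribution function. Define $z_\varepsilon$ and $s$ by
\[
\PP\Big[\max_{t\le1}|W_t|\ge z_\varepsilon\Big]=\varepsilon,\qquad s=\frac{cT}{-\log(1-\varepsilon)}.
\]
As $\varepsilon\to0$ we have $z_\varepsilon\sim\sqrt{2\log(1/\varepsilon)}$ and $s\sim cT/\varepsilon$.

\begin{theorem}\label{th:diff}
$\Kd=\cosh(z_\varepsilon\sqrt{2cT})$. That is, under \eqref{eq:standing},
\[
\frac{g(x,b^*)}{g(x,b_0)}\ge\frac1{\cosh(z_\varepsilon\sqrt{2cT})}\qquad\text{for all }x>0,
\]
and no larger function of $(\varepsilon,c,T)$ has this property.
\end{theorem}

\begin{theorem}\label{th:CL}
For Cram\'er--Lundberg companies the following hold.

\noindent{\rm(i)} For every $s>0$, $\Kc\le e^{2+s}$.

\noindent{\rm(ii)} If $s\ge9$, then
\begin{equation}\label{eq:main}
e^{1+s}-\frac1{1+s}\ \le\ \Kc\ \le\ e^{1+s}.
\end{equation}

\noindent{\rm(iii)} The lower bound in \eqref{eq:main} holds for all $s\ge1$, even if the supremum is taken only over companies that satisfy \eqref{eq:prop} and \eqref{eq:standing}. If $\BB$ is replaced by $\BB'$, this lower bound still holds after multiplication by $(1-\varepsilon)e^{-cT}$.
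\end{theorem}

For $u\ge0$ put $G(u)=e^{-u}-1+u$ and $H(u)=(1+u)\log(1+u)-u$, and let
\[
\xi_n=G^{-1}(cT/n),\qquad B_n(l)=nH^{-1}(l/n).
\]

\begin{theorem}\label{th:size}
Let $n\ge1$, $\varepsilon<1/2$ and $y_\varepsilon=\Phi^{-1}(1-\varepsilon)$. Then
\begin{equation}\label{eq:Kn}
\xi_n\big(B_n(y_\varepsilon^2/2)-1\big)-1\ \le\ \log K_n\ \le\ \xi_nB_n\big(\log(2/\varepsilon)\big)+1.
\end{equation}
As $\varepsilon\to0$ with $c$ and $T$ fixed, $\log K_n\sim\xi_nB_n(\log(1/\varepsilon))$ uniformly in $n\ge1$. Moreover, for $n=n(\varepsilon)\ge1$,
\[
\frac{\log K_n}{\log\Kd}\to1\qquad\text{if and only if}\qquad\frac n{\log(1/\varepsilon)}\to\infty.
\]
\end{theorem}

\noindent{\bf Economic interpretation of the theorems.}

\smallskip\noindent(1) A regulator who knows only $\varepsilon$ and $cT$ can guarantee a positive share of the unconstrained value to every company considered here. The guarantee does not depend on the debt rate, the claims, the plans or the initial reserve.

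\smallskip\noindent(2) The diffusion model greatly understates the worst case. For small $\varepsilon$ we have $\log\Kd\sim2\sqrt{cT\log(1/\varepsilon)}$, while $\log\Kc\sim cT/\varepsilon$.

\smallskip\noindent(3) The company that gives the lower bound in \eqref{eq:main} insures a catastrophe at an almost fair premium. The probability of the catastrophe within the horizon is just above $\varepsilon$. Starting with little capital, the company must save for a time close to $s/c$ before it may pay anything. Discounting over this time costs a factor $e^s$, and the risk that the catastrophe comes first costs a factor $e$. For $s\ge9$, no claim distribution and no set of plans obeying \eqref{eq:net} costs more than the product of these factors.

\smallskip\noindent(4) The cost is not caused by the optimality requirement in $\BB$. By Theorem \ref{th:CL}(iii) it is of the same order, for fixed $cT$ and small $\varepsilon$, if the company may pass the solvency test with any policy it likes.

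\smallskip\noindent(5) How big a company has to be depends on the risk level. On the logarithmic scale, the diffusion gives the right worst case exactly when the effective number of claims is large compared with $\log(1/\varepsilon)$.

\section{Risk Analysis}

The optimal policy of a Cram\'er--Lundberg company is not explicit. We therefore bound the bankruptcy probability for all policies in $\Pi_b$ at once. For $b>0$ put
\[
\omega_b(z)=1-\cos\Big(\frac\pi2\min\Big\{\frac zb,1\Big\}\Big),\qquad q(b)=\max_{a\in A}\int\omega_b(z)\,\nu_a(dz).
\]
The function $\omega_b$ is nondecreasing, convex on $[0,b]$ and equal to $1$ on $[b,\infty)$. It satisfies
\begin{equation}\label{eq:omega}
\omega_b(z)\le\min\Big\{\frac zb,\ \frac{\pi^2z^2}{8b^2}\Big\}.
\end{equation}
By dominated convergence the integral is jointly continuous in $(a,b)$. So the maximum is attained and $q$ is continuous. By \eqref{eq:net} and \eqref{eq:omega}, $q(b)\le\bar p/b$.

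\begin{theorem}\label{th:ruin}
For every $b>0$ and every policy in $\Pi_b$ started from $b$,
\[
\PP[\tau\le T]\le1-e^{-q(b)T}.
\]
\end{theorem}

\begin{proof}
Let $\theta=\pi/(2b)$. Define $\phi(x)=\sin\theta x$ on $[0,b]$, $\phi=0$ on $(-\infty,0)$ and $\phi=1$ on $(b,\infty)$. We claim that
\begin{equation}\label{eq:phi}
\RR_\phi(x,z)\ge-\omega_b(z)\phi(x)\qquad(x,z\ge0).
\end{equation}
For $z\le x\le b$ this follows from
\[
\RR_\phi(x,z)=-(1-\cos\theta z)\sin\theta x+(\theta z-\sin\theta z)\cos\theta x.
\]
For $x\le b$ and $z\ge x$, the left side of \eqref{eq:phi} is nondecreasing in $z$ and the right side is nonincreasing, so the case $z=x$ suffices. For $x>b$ we have $\RR_\phi(x,z)\ge\phi(b-z)-1=-\omega_b(z)$.

By \eqref{eq:rem} and \eqref{eq:phi}, $\LL_a\phi\ge-q(b)\phi$ for all $a$. Apply \eqref{eq:ito} with $\kappa=-q(b)$. Since $\phi'=0$ on $[b,\infty)$, we have $\Lambda=0$. Hence
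\[
1=\phi(b)\le e^{q(b)T}\EE[\phi(R_T);\tau>T]\le e^{q(b)T}\PP[\tau>T].\qedhere
\]
\end{proof}

Theorem \ref{th:ruin} charges a claim above $b$ as one bankruptcy, and it charges a small claim in proportion to its square. Equality holds if all claims exceed $b$ and the barrier is $b$. For bounded claims we use instead a version of Bennett's inequality \cite{Be} that allows for dividends.

\begin{theorem}\label{th:bennett}
Suppose that every $\nu_a$ is carried by $[0,1]$ and satisfies $T\int z^2\nu_a(dz)\le n$. Then for every $b>0$ and every policy in $\Pi_b$ started from $b$,
\[
\PP[\tau\le T]\le2e^{-nH(b/n)}.
\]
\end{theorem}

\begin{proof}
Let $\theta=\log(1+b/n)$ and $f(x)=\cosh(\theta(b-x)^+)$ for $x\ge-1$. The values of $f$ below $-1$ play no role. For $0\le x\le b$ and $y=b-x$,
\begin{align*}
\RR_f(x,z)&=(\cosh\theta z-1)\cosh\theta y+(\sinh\theta z-\theta z)\sinh\theta y\\
&\le(e^{\theta z}-1-\theta z)f(x).
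\end{align*}
The last bound also holds for $x>b$, where $\RR_f(x,z)\le\cosh\theta z-1$. For $z\le1$ we have $e^{\theta z}-1-\theta z\le z^2(e^\theta-1-\theta)$. Since $f'\le0$, it follows that $\LL_af\le\kappa f$ with $\kappa T=n(e^\theta-1-\theta)$. Again $\Lambda=0$ in \eqref{eq:ito}, so
\[
e^{-\kappa T}\cosh(\theta b)\,\PP[\tau\le T]\le1.
\]
Finally, $\theta b-\kappa T=nH(b/n)$.
\end{proof}

\section{Numerical examples}

The numbers below are evaluations of the formulas in Section 3, with $T=1$ and $c=0.05$.

\begin{example}
Let $\varepsilon=0.005$, the one-year risk level of Solvency II. Then $z_\varepsilon\approx3.023$ and $\Kd\approx1.493$. So every diffusion company satisfying \eqref{eq:standing} keeps more than two thirds of its value. On the other hand $s\approx9.975$, and \eqref{eq:main} gives
\[
58394<\Kc<58395.
\]
\end{example}

\begin{example}
Let $\varepsilon=0.001$. Then $\Kd\approx1.67$, while $\Kc\approx1.37\times10^{22}$.
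\end{example}

\begin{example}
Let $\varepsilon=0.005$ and $n=100$. Then $\xi_n\approx0.03179$ and $B_n(\log400)\approx36.56$, so \eqref{eq:Kn} gives $K_{100}<9$.
\end{example}

\section{Properties of $V(x,b)$}

The first lemma concerns the diffusion model. It is quoted from \cite{CTZ} and \cite[Lemmas 6.1 and 6.2, Theorem 7.1]{LS}. The function $g_0$ is given by the first three lines of \cite[(6.4)]{LS}, with the third line continued to infinity. These lines depend on $b$ only through a common factor.

\begin{lemma}\label{le:LS}
Assume \eqref{eq:standing}. There is a function $g_0\in C^2[0,\infty)$ with $g_0(0)=0$, $g_0'\ge1$ on $[0,b_0]$, $g_0'(b_0)=1$ and $g_0''(b_0)=0$, such that
\[
g(x,b)=\frac{g_0(x\wedge b)}{g_0'(b)}+(x-b)^+\qquad(b\ge b_0).
\]
On $[b_0,\infty)$ it satisfies $\frac12\sigma^2\beta^2g_0''+(\mu\beta-\delta)g_0'=cg_0$. The policy $\pi_b^*$ reflects the reserve at $b$ and uses $a=\beta$ on $[b_0,b]$.
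\end{lemma}

The other lemmas concern Cram\'er--Lundberg companies and are proved in the appendix. Lemma \ref{le:h} and Lemma \ref{le:V}(i)--(ii) follow the usual verification method, as in Azcue and Muler \cite{AM} and Schmidli \cite{Sc}. With a single plan, $h$ is a multiple of the scale function. Its role in the dividend problem, and the monotonicity of $h/h'$, are then well known; see Avram, Palmowski and Pistorius \cite{APP} and Kyprianou \cite{Ky}.

\begin{lemma}\label{le:h}
There is a function $h$ with $h=0$ on $(-\infty,0)$ and $h(x)=1+\int_0^xh'(y)dy$ for $x\ge0$, where at every $x\ge0$
\begin{equation}\label{eq:h}
h'(x):=\min_{a\in A}\frac{(c+\lambda)h(x)-\int h(x-z)\,\nu_a(dz)}{p(a)}.
\end{equation}
The minimum is attained by a Borel function $a^*(x)$. The function $h'$ is lower semicontinuous, and
\begin{equation}\label{eq:hbounds}
\frac c{\bar p}\,h\le h'\le\frac{c+\lambda}{\bar p}\,h\qquad\text{on }[0,\infty).
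\end{equation}
In particular $m(b):=\min_{y\ge b}h'(y)$ is positive and attained.
\end{lemma}

A policy \emph{with barrier $u$}, started from $x\le u$, pays nothing below $u$ and pays out all income at $u$. Its choice of plans is arbitrary.

\begin{lemma}\label{le:V}
{\rm(i)} For $0\le x\le u$, the largest return of a policy with barrier $u$ is $h(x)/h'(u)$, and it is attained.

\noindent{\rm(ii)} $V(x,b)\le h(x)/m(b)$ for all $x\ge0$. For $x\le b$ equality holds and an optimal policy exists.

\noindent{\rm(iii)} $V(x,0)\le\dfrac{m(b)}{m(0)}\,V(x,b)$ for all $x\ge0$.
\end{lemma}

Put $D(u)=h(u)/h'(u)$. This is the best return of a policy with barrier $u$ that starts at its barrier.

\begin{lemma}\label{le:D}
The function $D$ is nondecreasing. Let $F$ vanish on $(-\infty,0]$ and be $C^1$ on $[0,\infty)$ with $F'>0$. If some plan $a$ satisfies
\begin{equation}\label{eq:test}
\int\RR_F(x,z)\,\nu_a(dz)\ge cF(x)\qquad\text{for }0\le x\le u,
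\end{equation}
then $D(u)\ge F(u)/F'(u)$.
\end{lemma}

\begin{lemma}\label{le:cost}
Let $b>0$ and let $\rho$ be a Borel function with $\rho(u)\ge\max\{1/u,1/D(u)\}$ on $(0,b]$. Then for all $x\ge0$,
\[
\log\frac{V(x,0)}{V(x,b)}\le I_b(\rho):=1+\log(b\rho(b))+\int_0^b\Big(\rho(u)-\frac1u\Big)du.
\]
\end{lemma}

\section{Proof of Main Result}

\noindent{\bf Proof of Theorem \ref{th:diff}.}
Put $\mu_\beta=\mu\beta-\delta>0$, $k=\sqrt{2c}/(\beta\sigma)$ and $\bar b=\beta\sigma\sqrt T z_\varepsilon$. Let $r_-<0<r_+$ be the roots of $\frac12\sigma^2\beta^2r^2+\mu_\beta r=c$. By Lemma \ref{le:LS},
\[
w(y):=g_0'(b_0+y)=\frac{r_+e^{r_-y}-r_-e^{r_+y}}{r_+-r_-}\qquad(y\ge0).
\]
This function is increasing and solves the same equation as $g_0$. Hence $w''\le k^2w$, and
\[
w(y)=\cosh ky+\int_0^y\frac{\sinh k(y-t)}k\,(w''-k^2w)(t)\,dt\le\cosh ky.
\]
For $b\ge b_0$ we have
\[
g_0'(b)\,\partial_xg(x,b)=g_0'(x\wedge b)\ge g_0'(x\wedge b_0)=\partial_xg(x,b_0),
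\]
with equality for $x\le b_0$. Integration gives $K=w(b^*-b_0)$.

Let $Y_t=\max_{r\le t}W_r-W_t$. By L\'evy's theorem $Y$ has the law of $|W|$. Start $\pi_b^*$ from $b$. Until the reserve reaches $b_0$ it is a reflected Brownian motion with drift, and
\begin{equation}\label{eq:Y}
\beta\sigma Y_t-\mu_\beta t\le b-R_t\le\beta\sigma Y_t.
\end{equation}
For $b=b_0+\bar b$, the reserve therefore reaches $b_0$ by time $T$ with probability at most $\varepsilon$. So $b^*\le b_0+\bar b$, and $K\le\cosh k\bar b=\cosh(z_\varepsilon\sqrt{2cT})$.

For sharpness, fix $\sigma,\alpha,\beta$ and let $\mu\to0$ with $\delta=\alpha\mu/4$. Then $b_0\le g_0(b_0)=\mu_\beta/c\to0$. Given $0<d<\bar b$, choose $T'<T$ and $d'$ with $d<d'<\beta\sigma\sqrt{T'}z_\varepsilon$. For small $\mu$ and every $b\in[b_0,d]$, \eqref{eq:Y} shows that the reserve reaches $b_0$ by time $T'$ with probability at least
\[
\PP\Big[\beta\sigma\max_{t\le T'}Y_t\ge d'\Big]>\varepsilon.
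\]
From then on its drift is at most $\mu\beta$, and the quadratic variation of its martingale part grows at rate at least $\alpha^2\sigma^2$. By a time change, bankruptcy follows within the time $T-T'$ with conditional probability at least
\[
2-2\Phi\Big(\frac{b_0+\mu\beta T}{\alpha\sigma\sqrt{T-T'}}\Big)\longrightarrow1.
\]
So $b^*\ge d$ for small $\mu$, and thus $b^*-b_0\to\bar b$. Since $r_\pm\to\pm k$, we obtain $K\to\cosh k\bar b$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{th:CL}.}
The idea of the upper bounds is as follows. If the payout level has to be high, then some plan is risky. By \eqref{eq:net} that plan has a large income, and we use it to bound $D$ from below.

\smallskip
\noindent{\bf Step 1. Reduction to one plan.}
By Theorem \ref{th:ruin} and Lemma \ref{le:V}(ii), every $b>0$ with $q(b)\le c/s$ belongs to $\BB$.

Suppose first that $q(b)\le c/s$ for all $b>0$. Since $D$ is nondecreasing, $h'(b)/h'(y)\le h(b)/h(y)\le h(b)$ for $y\le b$. Hence $m(b)/m(0)\le h(b)\to1$ as $b\to0$, and $K=1$ by Lemma \ref{le:V}(iii).

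Otherwise, since $q$ is continuous and vanishes at infinity, there is $b>0$ with $q(b)=c/s$. Then $V(x)\ge V(x,b)$. Choose a plan $a$ that attains $q(b)$, and put $\nu=\nu_a/c$ and $\omega=\omega_b$. We have
\begin{equation}\label{eq:norm}
\int s\,\omega(z)\,\nu(dz)=1,\qquad s\,\omega(z)\le\frac{kz^2}2,\qquad\text{where now }k=\frac{\pi^2s}{4b^2}.
\end{equation}
A change of the monetary unit affects neither $K$ nor $s$, so we may give $b$ any positive value.

We use the test function $F(x)=x+x^2/2$ for $x\ge0$, with $F=0$ on $(-\infty,0)$. It satisfies
\begin{equation}\label{eq:F}
\RR_F(x,z)=\begin{cases}z^2/2,&z\le x,\\ zF'(x)-F(x),&z\ge x,\end{cases}
\qquad\frac{F'(u)}{F(u)}=\frac1u+\frac1{2+u}.
\end{equation}
Also $\Delta(x):=F(x)-F'(x)=x^2/2-1$.

\smallskip
\noindent{\bf Step 2. Proof of (i).}
Choose the unit so that $b=s+3/2$. Then $b^2\ge6s$, so $k\le\pi^2/24<1/(1+\sqrt2)$. Let $0\le x\le\sqrt2$, so that $F(x)\le F'(x)\le1+\sqrt2$. We claim that
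\[
\RR_F(x,z)\ge s\,\omega(z)F(x)\qquad\text{for all }z\ge0.
\]
For $z\le x$ this follows from \eqref{eq:norm} and $kF(x)\le1$. For $z\ge b$ the left side is at least $(b-1)F(x)\ge sF(x)$. On $[x,b]$ the left side is affine in $z$ and the right side is convex, so the two endpoints suffice.

Integrating against $\nu$ gives \eqref{eq:test} for every $u\le\sqrt2$. By Lemma \ref{le:D}, we may apply Lemma \ref{le:cost} with $\rho(u)=1/u+1/(2+u)$ for $u\le\sqrt2$ and $\rho(u)=1$ for $u>\sqrt2$. Thus
\[
\log K\le I_b(\rho)=b+1-\sqrt2+\log(1+\sqrt2)<b+\tfrac12=2+s.
\]

\smallskip
\noindent{\bf Step 3. The upper bound in (ii).}
Let $s\ge9$ and choose the unit so that $b=1+s$. Then $k\le9\pi^2/400<2/9$. We have
\[
s\,\omega(z)\le z-1\qquad\text{for }z\ge2.
\]
Indeed, this holds at $z=2$ because $2k<1$, it is clear for $z\ge b$, and $\omega$ is convex on $[2,b]$. Split the claims into large and small ones by putting
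\[
P=\int_{(2,\infty)}(z-1)\,\nu(dz),\qquad v=\int_{[0,2]}\frac{z^2}2\,\nu(dz),\qquad\zeta=(1-P)^+\in[0,1].
\]
By \eqref{eq:norm}, $P+kv\ge1$. Therefore
\begin{equation}\label{eq:Pv}
P\ge1-\zeta,\qquad v\ge\tfrac92\,\zeta.
\end{equation}

First take the test function $x^+$, whose remainder is $(z-x)^+$. For $0\le x\le1-\zeta$ we have $\int(z-x)^+\nu(dz)\ge P\ge x$. So Lemma \ref{le:D} gives
\begin{equation}\label{eq:D1}
1/D(u)\le1/u\qquad(0<u\le1-\zeta).
\end{equation}

Next take $F$, and let $0\le x\le u_1:=\sqrt{2+2\zeta}$. Note that $u_1\le2$ and $u_1\le\frac32+\zeta$. Hence $\Delta(x)\le\zeta$ and $1\le F'(x)\le\frac52+\zeta$. The polynomial $y+y^2/2$ is nonpositive on $[-2,0]$, so $\RR_F(x,z)\ge z^2/2$ for all $z\le2$. For $z>2$, \eqref{eq:F} gives
\[
\RR_F(x,z)=(z-1)F'(x)-\Delta(x)\ge(z-1)\big(F'(x)-\Delta(x)^+\big)\ge0.
\]
Together with \eqref{eq:Pv} and $F\le F'+\Delta^+$, this yields
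\begin{align*}
\int\RR_F(x,z)\,\nu(dz)-F(x)&\ge\tfrac92\zeta+(1-\zeta)(F'-\Delta^+)-F'-\Delta^+\\
&=\zeta\big(\tfrac92-F'\big)-(2-\zeta)\Delta^+\\
&\ge(2-\zeta)(\zeta-\Delta^+)\ge0.
\end{align*}
By Lemma \ref{le:D}, and because $F(u_1)\le4$,
\begin{equation}\label{eq:D2}
\frac1{D(u)}\le\frac1u+\frac1{2+u}\quad(0<u\le u_1),\qquad\frac1{D(u_1)}\le1-\frac\zeta{F(u_1)}\le1-\frac\zeta4.
\end{equation}

For $u\ge1$, the bounds \eqref{eq:D1} and \eqref{eq:D2} and the monotonicity of $D$ give
\[
\frac1{D(u)}\le\min\Big\{\frac1{1-\zeta},\frac43\Big\}\le1+\frac43\zeta.
\]
For the last inequality, use the first term if $\zeta\le1/4$ and the second term otherwise. Put $\rho_0(u)=\max\{1,1/u\}$. We have shown that Lemma \ref{le:cost} applies to
\[
\rho(u)=\rho_0(u)+\begin{cases}0,&0<u\le1-\zeta,\\ 1/2,&1-\zeta<u\le1,\\ 4\zeta/3,&1<u\le2,\\ -\zeta/4,&2<u\le b.\end{cases}
\]
Since $I_b(\rho_0)=b$, we conclude that
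\begin{align*}
\log K&\le b+\log\Big(1-\frac\zeta4\Big)+\frac\zeta2+\frac{4\zeta}3-\frac{(b-2)\zeta}4\\
&\le1+s-\zeta\Big(\frac s4-\frac{11}6\Big)\le1+s.
\end{align*}

\smallskip
\noindent{\bf Step 4. The example.}
It remains to prove (iii), which contains the lower bound in (ii). Let $s\ge1$. Take \eqref{eq:prop} with
\[
X_i\equiv1,\qquad0<\alpha<\beta=1,\qquad\eta>0,\qquad\lambda>c/s,\qquad\delta=\alpha\eta\lambda/4.
\]
Then \eqref{eq:standing} holds and $1-e^{-\lambda T}>\varepsilon$. We shall let $\alpha\to1$, $\eta\to0$ and $\lambda\to c/s$, so that $\bar p\to c/s$. Since $s\ge1$, we may assume that $ce^{c\alpha/\bar p}\ge\lambda$.

Put $\gamma=(c+\lambda)/\bar p$. Every retained claim is at least $\alpha$, so \eqref{eq:h} gives $h(x)=e^{\gamma x}$ and $h'(x)=\gamma e^{\gamma x}$ on $[0,\alpha)$. For $x\ge\alpha$ it gives
\[
h'(x)\ge\Gamma(x):=\frac{(c+\lambda)h(x)-\lambda h(x-\alpha)}{\bar p}.
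\]
By \eqref{eq:hbounds}, for almost every $x>\alpha$,
\[
\bar p\,\Gamma'(x)\ge\gamma\big[ch(x)-\lambda h(x-\alpha)\big]\ge\gamma h(x-\alpha)\big[ce^{c\alpha/\bar p}-\lambda\big]\ge0.
\]
Hence
\begin{equation}\label{eq:malpha}
m(\alpha)\ge\Gamma(\alpha)=\gamma\Big(e^{\gamma\alpha}-\frac\lambda{c+\lambda}\Big).
\end{equation}

\smallskip
\noindent{\bf Step 5. Every $b\in\BB$ satisfies $m(b)\ge m(\alpha)$.}
Suppose that $m(b)<m(\alpha)$. Then $b<\alpha$, and $h'(y)>h'(b)=m(b)$ for all $y>b$. Let $\pi\in\Pi_b$ be any policy with $J(b,\pi)=V(b,b)=h(b)/m(b)$.

Use \eqref{eq:ito} with $f=h$ and $\kappa=c$. By \eqref{eq:h}, $e^{-ct}h(R_t)+\Lambda_t$ is a nonnegative supermartingale, so $\EE\Lambda_\infty\le h(b)=m(b)J(b,\pi)$. On the other hand $\Lambda_\infty\ge m(b)\int e^{-ct}dL_t$, with strict inequality on paths that pay a lump sum or pay at a level above $b$. So, almost surely, $L$ is continuous and increases only when $R_t=b$.

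Since $h$ grows exponentially, there is $y_1>0$ such that $y+\bar p/c<h(y)/m(b)$ for all $y\ge y_1$. Suppose that $\PP[R_t>b]>0$ for some $t$. Above $b$ the reserve rises at speed at least $p(\alpha)$ until the next claim. Hence $\PP[R_{t_1}\ge y_1]>0$ for some $t_1$. Given the past, the value at time $t_1$ of the later dividends is at most $h(R_{t_1})/m(b)$. On $\{R_{t_1}\ge y_1\}$ it is strictly smaller, because it is at most $R_{t_1}+\bar p/c$. Thus
\[
m(b)J(b,\pi)<\EE\big[\Lambda_{t_1}+e^{-ct_1}h(R_{t_1})\big]\le h(b),
\]
which is a contradiction.

So $R_t\le b<\alpha$ for all $t$, and the first claim causes bankruptcy. Since $1-e^{-\lambda T}>\varepsilon$, we get $b\notin\BB$.

\smallskip
\noindent{\bf Step 6. Proof of (iii).}
By Step 5, \eqref{eq:malpha} and Lemma \ref{le:V}(ii), $V(x)\le h(x)/\Gamma(\alpha)$. Paying $x$ at once and then using the barrier $0$ shows that $V(x,0)\ge1/\gamma$. Letting $x\to0$, we obtain
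\[
K\ge e^{\gamma\alpha}-\frac\lambda{c+\lambda}.
\]
In the limit described in Step 4, the right side tends to $e^{1+s}-1/(1+s)$.

Now consider $\BB'$. If $b\le\alpha-\bar pT$, then under every policy the reserve stays below $\alpha$ before time $T$, so $b\notin\BB'$. Every $b\in\BB'$ therefore satisfies
\[
m(b)\ge\min\big\{\gamma e^{\gamma(\alpha-\bar pT)},\,m(\alpha)\big\}\ge e^{-(c+\lambda)T}\,\Gamma(\alpha).
\]
The same argument applies, and the extra factor tends to $(1-\varepsilon)e^{-cT}$. \hfill$\Box$

\begin{remark}
Without \eqref{eq:net} there is no uniform bound. Take one plan with fixed $p>0$ and $\lambda>c/s$, and let all claims equal $M$. Lemmas \ref{le:h} and \ref{le:V} do not use \eqref{eq:net}. As in Step 6, every $b\in\BB'$ exceeds $M-pT$. Then \eqref{eq:hbounds} gives $K\ge\frac c{c+\lambda}e^{c(M-pT)/p}$, which is unbounded in $M$.
\end{remark}

\noindent{\bf Proof of Theorem \ref{th:size}.}
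We use that $G(u)/u^2$ and $H(u)/u^2$ decrease strictly from the limit $1/2$ at $u=0$. This holds because $G$, $H$ and their first derivatives vanish at $0$, while $G''$ and $H''$ decrease strictly from $1$. Write $\xi=\xi_n$.

\smallskip
\noindent{\bf Step 1. The upper bound.}
Take a company of size at least $n$. Increase $M$ until equality holds in \eqref{eq:size}, and choose the unit so that $M=1$. By Theorem \ref{th:bennett} and Lemma \ref{le:V}(ii), $b=B_n(\log(2/\varepsilon))$ belongs to $\BB$.

Let $a$ attain the maximum in \eqref{eq:size}, and let $F(x)=(e^{\xi x}-1)^+$. For $x\ge0$ and $z\le1$,
\[
\RR_F(x,z)\ge e^{\xi x}G(\xi z)\ge e^{\xi x}z^2G(\xi).
\]
So $\int\RR_F(x,z)\nu_a(dz)\ge ce^{\xi x}\ge cF(x)$. By Lemma \ref{le:D}, we may apply Lemma \ref{le:cost} with $\rho(u)=\xi/(1-e^{-\xi u})$. Since
\[
\int_0^b\Big(\rho(u)-\frac1u\Big)du=\log\frac{e^{\xi b}-1}{\xi b},
\]
we get $\log K\le I_b(\rho)=1+\xi b$.

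\smallskip
\noindent{\bf Step 2. The lower bound.}
Take one plan, claims equal to $1$, and $p=\lambda=n/T$. This company has size at least $n$.

Zubkov and Serov \cite{ZS} proved that a binomial variable $S$ with parameters $(l,\theta)$ satisfies, for integers $j$ with $l\theta<j<l$,
\[
\PP[S\le j-1]\le\Phi\Bigg(\sqrt{2j\log\frac j{l\theta}+2(l-j)\log\frac{l-j}{l(1-\theta)}}\Bigg).
\]
Put $\theta=n/l$ and let $l\to\infty$. For integers $j>n$ this gives
\[
\PP[N_T\ge j]\ge1-\Phi\big(\sqrt{2nH(j/n-1)}\big).
\]
Let $b\in\BB$ and $j=\lfloor n+b\rfloor+1$. From the reserve $b$, the event $\{N_T\ge j\}$ forces bankruptcy by time $T$, so its probability is at most $\varepsilon$. It follows that $2nH((b+1)/n)\ge y_\varepsilon^2$, that is,
\[
b\ge b_1:=B_n(y_\varepsilon^2/2)-1.
\]

The function $f(x)=e^{\xi x}$ satisfies $\LL_af=\lambda G(\xi)f=cf$, and $f'\ge\xi e^{\xi b}$ on $[b,\infty)$. Hence \eqref{eq:ito} gives $V(x,b)\le e^{\xi(x-b)}/\xi$. Since $V(x,0)\ge x$, the choice $x=1/\xi$ yields $\log K\ge\xi b_1-1$. This proves \eqref{eq:Kn}.

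\smallskip
\noindent{\bf Step 3. Asymptotics.}
Put $\ell=\log(1/\varepsilon)$. Then
\begin{equation}\label{eq:ratio}
\frac{\xi B_n(\ell)}{2\sqrt{cT\ell}}=\frac{G^{-1}(cT/n)}{\sqrt{2cT/n}}\cdot\frac{H^{-1}(\ell/n)}{\sqrt{2\ell/n}}.
\end{equation}
The two factors are strictly increasing functions of $cT/n$ and $\ell/n$ respectively, and each tends to $1$ as its argument tends to $0$. In particular $\xi B_n(\ell)\ge2\sqrt{cT\ell}\to\infty$, while $\xi\le G^{-1}(cT)$ stays bounded.

The function $B_n$ is increasing and concave with $B_n(0)=0$. So $B_n(l)/B_n(\ell)$ lies between $1$ and $l/\ell$. Both $y_\varepsilon^2/2$ and $\log(2/\varepsilon)$ are asymptotic to $\ell$. Hence \eqref{eq:Kn} gives $\log K_n\sim\xi B_n(\ell)$, uniformly in $n\ge1$.

By Theorem \ref{th:diff}, $\log\Kd\sim2\sqrt{cT\ell}$. Finally, \eqref{eq:ratio} tends to $1$ if and only if $\ell/n\to0$. \hfill$\Box$

\section{Appendix}

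\noindent{\bf Proof of Lemma \ref{le:h}.}
Fix $x_0>0$. Let $\mathcal S$ be the set of continuous nondecreasing functions $f$ on $[0,x_0]$ with $f(0)=1$, extended by $0$ to $(-\infty,0)$. Each $f\in\mathcal S$ is bounded and upper semicontinuous. By Fatou's lemma,
\[
Q_f(x,a)=\frac{(c+\lambda)f(x)-\lambda\EE f(x-\chi(a,X_1))}{p(a)}
\]
is lower semicontinuous on $[0,x_0]\times A$. For a lower semicontinuous function, the minimum over a compact metric factor is lower semicontinuous and is attained by a Borel selector \cite[Proposition 7.33]{BS}. This applies to $Q_f(x):=\min_aQ_f(x,a)$. Since $f$ is nonnegative and nondecreasing,
\[
cf(x)/\bar p\le Q_f(x)\le(c+\lambda)f(x)/\bar p.
\]
So the map $f\mapsto1+\int_0^{\,\cdot}Q_f(y)dy$ sends $\mathcal S$ into itself. With $C=(c+2\lambda)/\min_Ap$ we have
\[
|Q_{f_1}(x)-Q_{f_2}(x)|\le C\max_{[0,x]}|f_1-f_2|.
\]
The map is therefore a contraction for the norm $\max_xe^{-2Cx}|f(x)|$, in which $\mathcal S$ is complete. The fixed points for different $x_0$ agree and define $h$. By \eqref{eq:hbounds}, $h'(x)\ge(c/\bar p)e^{cx/\bar p}$. Together with lower semicontinuity, this shows that $m(b)$ is positive and attained. \hfill$\Box$

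\medskip
\noindent{\bf Proof of Lemma \ref{le:V}.}
By \eqref{eq:h}, $\LL_ah(x)\le ch(x)$ for all $a$ and all $x\ge0$, with equality for $a=a^*(x)$. Use \eqref{eq:ito} with $f=h$ and $\kappa=c$. For every $\pi\in\Pi_0$, the process
\[
S_t=e^{-ct}h(R_t)+\Lambda_t
\]
is a nonnegative supermartingale, so $\EE\Lambda_\infty\le h(x)$. It is a martingale if $a(t)=a^*(R_{t-})$.

(i) For a policy with barrier $u$ we have $\EE\Lambda_\infty=h'(u)J(x,\pi)$. This gives the upper bound. The policy with barrier $u$ and feedback $a^*$ is well defined: between claims, let the reserve move from $y$ to $y'\le u$ in the time $\int_y^{y'}dw/p(a^*(w))$. For this policy $S$ is a martingale and $h(R_t)$ is bounded. Hence $\EE\Lambda_\infty=h(x)$.

(ii) For $\pi\in\Pi_b$ we have $\EE\Lambda_\infty\ge m(b)J(x,\pi)$. This gives the upper bound. Choose $b'\ge b$ with $h'(b')=m(b)$. The policy with barrier $b'$ and feedback $a^*$ belongs to $\Pi_b$. By (i) it attains the bound for all $x\le b'$.

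(iii) Let $\pi\in\Pi_0$ and $\vartheta=\inf\{t\ge0:R_t\le b'\}$. On $\{\vartheta<\infty\}$ put $Z=\min\{R_\vartheta+\Delta L_\vartheta,b'\}$. Split the dividend at time $\vartheta$ into the parts $R_\vartheta+\Delta L_\vartheta-Z$ and $Z-R_\vartheta$. Let $J_1$ be the expected present value of the first part and of all dividends before $\vartheta$. Let $J_2=\EE[e^{-c\vartheta}h(Z);\vartheta<\infty]$.

We have $m(0)(Z-R_\vartheta)\le h(Z)-h(R_\vartheta)$. Optional stopping for $S$ gives
\[
\EE[\Lambda_\infty-\Lambda_\vartheta;\vartheta<\infty]\le\EE[e^{-c\vartheta}h(R_\vartheta);\vartheta<\infty].
\]
Since $h'\ge m(0)$, these two bounds imply $J(x,\pi)\le J_1+J_2/m(0)$.

Now follow $\pi$ before $\vartheta$, pay only the first part at $\vartheta$, and then, if solvent, use the barrier $b'$ with feedback $a^*$. This policy belongs to $\Pi_b$. By (i) its return is
\[
J_1+\frac{J_2}{m(b)}\ge\frac{m(0)}{m(b)}\,J(x,\pi).
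\]
Taking the supremum over $\pi$ completes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{le:D}.}
Fix a process of plans $a(t)$, extended arbitrarily after bankruptcy. Let $U_t$ be the income minus the retained claims up to time $t$. With barrier $u$ and initial reserve $u$, we have $L_t=\sup_{r\le t}U_r$ and $R_t=u+U_t-L_t$ until bankruptcy. Raising $u$ leaves this dividend process unchanged and can only delay bankruptcy. By Lemma \ref{le:V}(i), $D$ is nondecreasing.

Now use the constant plan $a$, with barrier $u$ and initial reserve $u$. By \eqref{eq:rem} and \eqref{eq:test}, $\LL_aF\ge cF$ on $[0,u]$. So \eqref{eq:ito} gives
\[
F(u)\le e^{-ct}F(u)+F'(u)\,\EE\int_0^{t\wedge\tau}e^{-cr}dL_r.
\]
Letting $t\to\infty$, we obtain $F(u)\le F'(u)D(u)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{le:cost}.}
We may assume that $I_b(\rho)<\infty$. Note that $I_b(\rho)\ge1$. We have $m(b)\le h'(b)$, and $m(0)$ is the smaller of $m(b)$ and $\min_{[0,b]}h'$. By Lemma \ref{le:V}(iii), it is therefore enough to prove
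\[
h'(b)\le e^{I_b(\rho)}h'(y)\qquad(0\le y\le b).
\]
Fix $y$ and put $u=y+D(y)$. On $[y,\infty)$ we have $h'/h\le1/D(y)$, so $h(u)\le e\,h(y)$.

If $u\ge b$, then
\[
h'(b)\le\frac{h(b)}{D(y)}\le\frac{h(u)}{D(y)}\le e\,h'(y).
\]

If $u<b$, we use $h'/h\le\rho$ on $[u,b]$ and find
\[
h'(b)\le\rho(b)\,h(u)\exp\int_u^b\rho(t)\,dt=b\rho(b)\,\frac{h(u)}u\,\exp\int_u^b\Big(\rho(t)-\frac1t\Big)dt.
\]
Here $h(u)/u\le e\,h(y)/D(y)=e\,h'(y)$. The last integrand is nonnegative on $(0,b]$, so the integral may be extended down to $0$. This gives the required bound. \hfill$\Box$

\end{document}
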